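\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}

\title{A Telescoping Proof of the Constant Gap of\\ Expansion Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A short proof is given of the theorem of Si, Koyluoglu and Vishwanath that
expansion coding, with enough levels, compresses an exponential source within a
constant gap of its rate distortion function under one-sided error distortion.
The proof rests on one inequality, valid at every level of the binary
expansion: the rate lost at a level, in nats, is at most the drop in digit
distortion from that level to the next. The losses therefore telescope to at
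most half a nat. For a source of unit mean, with the original schemes and the
original condition on the number of levels, the guaranteed gap falls from
$6\log e\approx 8.66$ bits to less than $1.73$ bits. For other means the
constant depends only on the mean, and it is again below $1.73$ bits once the
condition on the levels is rescaled. The same calculation gives the one bit gap
for Laplacian sources, with absolute error measured on the coded levels as in
the original statement, and with time sharing restricted to meet the target
distortion.
\end{abstract}

\section{Introduction}

Lossy compression of a real-valued source becomes easier to implement when it
can be handed over to binary codes. For binary sources, low-complexity codes
that reach the rate distortion limit are available, polar codes being one
example \cite{KU}. It is then natural to ask how much rate is lost when a real
number is compressed one binary digit at a time.

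Exponential and Laplacian sources suit this approach, because the binary digits
of an exponential random variable are independent \cite{Marsaglia}. This fact
has been used for bit-plane coding of Laplacian data \cite{Yu} and for coding
over the additive exponential noise channel \cite{KASV}. Si, Koyluoglu and
Vishwanath \cite{SKV} used it for lossy compression, under the name expansion
coding. Their main result \cite[Theorem~5]{SKV} is that two such schemes for
the exponential source stay within a constant of the rate distortion function.
Their proof, written for unit mean, gives $6\log e$ bits. An extended version
\cite{SKAV} reports $5\log e$ bits. A companion result
\cite[Theorem~8]{SKV} concerns a one bit gap for the Laplacian source.

The proof in \cite{SKV} compares the rate at each level with the rate of a
binary symmetric test channel. It divides the levels into two ranges, bounds
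the excess rate by a different chain of estimates in each range, and sums two
geometric series. The symmetric rates are summed by shifting the level index by
$-\log D$, where $D$ is the target distortion. As written, this step needs
$\log D$ to be an integer.

In this paper, we keep the schemes, their parameters and the comparison with
the symmetric channel, all of which are due to \cite{SKV}. The new observation
is that if $d_l$ is the distortion assigned to level $l$, then the excess rate
in nats is at most
\[
d_l-2d_l^2\;\le\; d_l-d_{l+1}.
\]
The first bound comes from one derivative. The second holds because the odds of
a digit are squared from one level to the next. Summing over $l$ gives at most
$1/2$, with no division into ranges. The symmetric rates are summed exactly,
for every $D$, from the entropy of a geometric random variable. No lemma of
\cite{KASV,SKV,SKAV} is assumed.

Section II collects the background. Sections III and IV treat the exponential
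and Laplacian sources, and Section V is a discussion. The complete proof of the
main theorem is in Appendices~\ref{app:digits} and~\ref{app:main}.

\section{Background}

\subsection{Source Coding Problem}

Logarithms are to base $2$, and $H(\cdot)$ is the binary entropy function. For
an i.i.d.\ source distributed as $X$ and a distortion measure $d$, the rate
distortion function is
\[
R(D)=\inf\{I(X;\hat X):\ \E[d(X,\hat X)]\le D\}.
\]
For both sources below, the constant estimate $0$ has finite mean distortion.
Shannon's theorem then says that each joint law of $(X,\hat X)$ with finite
mean distortion gives an achievable pair $(I(X;\hat X),\E[d(X,\hat X)])$; see
\cite[Ch.~9]{Gallager}. The \emph{gap} of a pair $(R',D')$ is $R'-R(D')$.

\subsection{Decomposability of Exponential Distribution}

Write $X=\sum_{l\in\Z}2^lX_l$, where $X_l=\lfloor 2^{-l}X\rfloor \bmod 2$ is
the digit at level $l$. The next lemma combines the known independence of these
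digits \cite{Marsaglia,KASV} with the mean and entropy of a geometric
distribution.

\begin{lemma}\label{lem:digits}
If $X$ is exponential with mean $1/\lambda$, its digits are independent, with
\begin{equation}
p_l\triangleq\Pr\{X_l=1\}=\frac{1}{1+e^{\lambda2^l}}.\label{eq:p}
\end{equation}
For every integer $k$,
\begin{equation}
\sum_{l\ge k}2^lp_l=\frac{2^k}{e^{\lambda2^k}-1},\qquad
\sum_{l\ge k}H(p_l)=G(\lambda2^k),\label{eq:tails}
\end{equation}
where $G(x)\triangleq\dfrac{x\log e}{e^x-1}-\log(1-e^{-x})$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:digits}.
\end{proof}

\section{Exponential Source Coding}

\subsection{Problem Setup}

Let $X$ have density $\lambda e^{-\lambda x}$ on $x\ge0$. The one-sided error
distortion is $x-\hat x$ when $\hat x\le x$, and is infinite otherwise. The
benchmark is the following known formula.

\begin{lemma}[\cite{Verdu}]\label{lem:rd}
For this source and distortion, and for $D>0$,
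\begin{equation}
R(D)=\max\{0,-\log(\lambda D)\}.\label{eq:rd}
\end{equation}
\end{lemma}

\subsection{Expansion Coding}

We recall the two schemes of \cite{SKV}. Fix a target $0<D\le1/\lambda$ and
integers $-L_1\le L_2$. The levels in $W=\{-L_1,\ldots,L_2\}$ are coded, and
the estimate is $\hat X=\sum_{l\in W}2^l\hat X_l$. For every $l\in\Z$ put
\begin{equation}
d_l=\frac{1}{1+e^{2^l/D}},\quad\text{so that}\quad 0<d_l\le p_l<\tfrac12.
\label{eq:d}
\end{equation}
In both schemes $\hat X_l$ is Bernoulli with parameter $p_l-d_l$.

\subsubsection{Coding with one-sided distortion}
Each level in $W$ independently uses a Z-channel: $(X_l,\hat X_l)$ equals
$(0,0)$, $(1,0)$, $(1,1)$ with probabilities $1-p_l$, $d_l$, $p_l-d_l$. The
mutual information of this pair is
\[
R_l=H(p_l)-(1-p_l+d_l)H\!\left(\frac{d_l}{1-p_l+d_l}\right),
\]
and the total rate is
\begin{equation}
R^{(1)}=\sum_{l\in W}R_l.\label{eq:R1}
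\end{equation}

\subsubsection{Successive encoding and decoding}
The levels are visited from the top. The Z-channel is used until a level with
$X_l\ne\hat X_l$ has occurred. Each lower level uses the binary symmetric
channel from $\hat X_l$ to $X_l$ that has the same marginals. Its crossover
probability and mutual information are
\[
\epsilon_l=\frac{d_l}{1-2p_l+2d_l},\qquad \bar R_l=H(p_l)-H(\epsilon_l).
\]
Level $l$ uses the Z-channel with probability
$q_l=\prod_{k=l+1}^{L_2}(1-d_k)$. The marginals of $X_l$ and $\hat X_l$ do not
depend on what happened above level $l$. Hence each of the two digit strings
has a product law, and the mutual information splits into
\begin{equation}
R^{(2)}=\sum_{l\in W}\left[q_lR_l+(1-q_l)\bar R_l\right].\label{eq:R2}
\end{equation}

In either scheme the highest disagreement is of type $(1,0)$, so $\hat X\le X$.
The distortion is therefore $\E[X]-\E[\hat X]$, that is,
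\begin{equation}
D^{(1)}=D^{(2)}=\sum_{l\in W}2^ld_l+\sum_{l\notin W}2^lp_l.\label{eq:D}
\end{equation}
These are the pairs of \cite[Theorems~3 and~4]{SKV}, with the truncation error
written exactly, as in \cite[Appendix~C]{SKV}. The size of that error will be
bounded by
\begin{equation}
\tau\triangleq2^{-L_1-1}+2^{-L_2-1}/\lambda^2.\label{eq:tau}
\end{equation}

\begin{theorem}\label{thm:main}
Let $\lambda>0$, $0<D\le1/\lambda$ and $j\in\{1,2\}$. For all integers
$-L_1\le L_2$,
\begin{equation}
R^{(j)}-R(D^{(j)})\le\tfrac12\log e+\log\left(1+\frac{\tau}{D}\right).
\label{eq:main}
\end{equation}
In particular, both gaps are at most $c$ in each of the following cases.
\begin{itemize}
\item[(a)] $L_1,L_2>-\log(\lambda D)$, and
\[
c=\tfrac12\log e+\log\left(1+\frac\lambda2+\frac1{2\lambda}\right).
\]
\item[(b)] $L_1\ge-\log D$, $L_2\ge-\log(\lambda^2D)$, and
\[
c=\tfrac12\log e+1<1.73.
\]
\end{itemize}
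\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Part (a) is \cite[Theorem~5]{SKV}, with an explicit constant that is
independent of $D$, $L_1$ and $L_2$. (That statement also allows $D=0$, where
no finite $L_1,L_2$ meet the hypothesis.) At $\lambda=1$ the constants in (a)
and (b) agree. Part (b) moves the coded levels with the scale of the source;
the quantity $-\log(\lambda^2D)$ already appears in the level count of
\cite{SKAV}.

The proof in \cite{SKV} normalizes $\lambda$ to $1$, but the hypothesis of (a)
is not invariant under scaling. The following complement, which
Theorem~\ref{thm:main} does not use, shows that the dependence on $\lambda$ can
be removed for $\lambda\ge1$ and cannot be removed as $\lambda\to0$.

\begin{proposition}\label{prop:scale}
Let $0<D\le1/\lambda$ and $L_1,L_2>-\log(\lambda D)$. If $\lambda\ge1$, both
gaps are at most $\log(3e)<3.03$. If $\lambda=2^{-k}$ for a positive integer
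$k$, $D=1$ and $L_2=k+1$, then $R^{(1)}-R(D^{(1)})>k-5$ for all large $L_1$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:scale}.
\end{proof}

\subsection{Numerical Comparison}

As $L_1,L_2\to\infty$, the bound \eqref{eq:main} tends to
$\frac12\log e\approx0.72$ bit, for every $\lambda$ and $D$. The gaps computed
numerically in \cite{SKV} for the two schemes at low distortion are $0.24$ and
$0.43$ bit. Thus the bound is about $0.3$ bit above the larger reported value.

\section{Laplacian Source Coding}

\subsection{Problem Setup}

Now let $X$ have density $\frac\lambda2e^{-\lambda|x|}$ on $\mathbb{R}$, with
distortion $|x-\hat x|$. The rate distortion function is again \eqref{eq:rd};
see \cite[Sec.~4.3]{Berger}. The magnitude $|X|$ is exponential with mean
$1/\lambda$ and is independent of the sign. In this section $X_l$ denotes a
digit of $|X|$.

\subsection{Expansion Coding}

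The scheme of \cite{SKV} spends one bit on the sign. At each level in $W$ it
uses a binary symmetric test channel with crossover probability $d_l$, given by
\eqref{eq:d}. The pair considered there is
\begin{align*}
\tilde R^{(1)}&=1+\sum_{l\in W}\left[H(p_l)-H(d_l)\right],\\
\tilde D^{(1)}&=\E\Big|\sum_{l\in W}2^l(X_l-\hat X_l)\Big|.
\end{align*}
Time sharing with the estimate $0$, on a fraction $\alpha\in[0,1]$ of the
samples, gives
\[
\tilde R^{(2)}=(1-\alpha)\tilde R^{(1)},\qquad
\tilde D^{(2)}=(1-\alpha)\tilde D^{(1)}+\alpha/\lambda.
\]

\begin{theorem}\label{thm:laplace}
Let $0<D\le1/\lambda$. For all integers $-L_1\le L_2$,
\[
\tilde R^{(1)}-R(\tilde D^{(1)})\le1.
\]
Moreover, $\tilde R^{(2)}-R(\tilde D^{(2)})\le1$ for every $\alpha$ such that
$\tilde D^{(2)}\le D$, and some $\alpha$ gives $\tilde D^{(2)}=D$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:laplace}.
\end{proof}

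Hence the best time sharing curve is within one bit of $R(D)$ on all of
$(0,1/\lambda]$. The statement of \cite[Theorem~8]{SKV} does not specify
$\alpha$, and some restriction is necessary. For $\lambda=1$ and $\alpha=1/2$
we have $R(\tilde D^{(2)})\le1$. On the other hand, \eqref{eq:sum} below shows
that $\tilde R^{(2)}\to(1-\log D)/2$ as $L_1,L_2\to\infty$, and this is
unbounded as $D\to0$.

As in \cite{SKV}, $\tilde D^{(1)}$ counts only the coded levels. The full error
$\E|X-\hat X|$ is at most the right side of \eqref{eq:D}, by the triangle
inequality. By \eqref{eq:dist} below, the gap with the full error is at most
$1+\log(1+\tau/D)$. This is at most two bits under the conditions of
Theorem~\ref{thm:main}(b).

\subsection{Numerical Comparison}

The low distortion gap reported in \cite{SKV} is $0.52$ bit. Over the whole
range of $D$, however, the constant $1$ is best possible for the first pair. At
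$D=1/\lambda$ every $\hat X_l$ vanishes, so $\tilde R^{(1)}=1$, while
$\tilde D^{(1)}\to1/\lambda$ as $L_1,L_2\to\infty$.

\section{Discussion}

The proof separates the costs of expansion coding. Symmetric test channels at
all levels would use a total rate of exactly $R(D)$. For the exponential
source, keeping the estimate below the source adds at most half a nat. For the
Laplacian source, the sign adds one bit. Discarding the levels outside $W$ adds
at most $\log(1+\tau/D)$ to either bound.

We do not claim that half a nat is optimal. Its role is to explain why the loss
does not grow with the number of levels: each level is charged for a decrease
in $d_l$, and $d_l$ can only decrease from $1/2$ to $0$.

\appendices

\section{Proof of Lemma~\ref{lem:digits}}
\label{app:digits}

Fix a finite set $S$ of levels. The set of nonnegative reals with digits
$(u_l)_{l\in S}$ is the translate, by $\sum_{l\in S}2^lu_l$, of the set on
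which these digits vanish. Its probability is therefore proportional to
$\prod_{l\in S}e^{-\lambda2^lu_l}$. This gives independence and \eqref{eq:p}.

The digits at levels $l\ge k$ are the digits of $N=\lfloor2^{-k}X\rfloor$. With
$x=\lambda2^k$, we have $\Pr\{N=n\}=(1-e^{-x})e^{-nx}$ for $n\ge0$. So $N$ has
mean $1/(e^x-1)$ and entropy $G(x)$. The first sum in \eqref{eq:tails} is
$2^k\E[N]$, and by independence the second is the entropy of $N$.

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\emph{Symmetric rates.} Apply Lemma~\ref{lem:digits} with parameters $\lambda$
and $1/D$. Since $G(x)+\log x\to\log e$ as $x\to0$,
\begin{align}
\sum_{l\in\Z}\left[H(p_l)-H(d_l)\right]
&=\lim_{k\to-\infty}\left[G(\lambda2^k)-G(2^k/D)\right]\nonumber\\
&=-\log(\lambda D).\label{eq:sum}
\end{align}
Every term is nonnegative by \eqref{eq:d}.

\emph{Loss at one level.} Let $f(a)=aH(d_l/a)$. On the interval
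$[\frac12+d_l,1]$,
\[
0<f'(a)=\log\left(1+\frac{d_l}{a-d_l}\right)\le2d_l\log e.
\]
This interval has length $\frac12-d_l$ and contains $1-p_l+d_l$. Also
$d_{l+1}\le2d_l^2$, because $(1+u)^2\le2(1+u^2)$ for $u=e^{2^l/D}$. Hence
\begin{align}
R_l-\left[H(p_l)-H(d_l)\right]&=f(1)-f(1-p_l+d_l)\nonumber\\
&\le(d_l-2d_l^2)\log e\nonumber\\
&\le(d_l-d_{l+1})\log e.\label{eq:level}
\end{align}
The final bound holds for $\bar R_l$ as well, since
$d_l\le\epsilon_l\le\frac12$ gives $\bar R_l\le H(p_l)-H(d_l)$. It therefore
holds for each summand of \eqref{eq:R1} and of \eqref{eq:R2}. Summing over $W$,
and using \eqref{eq:sum} and $d_{-L_1}-d_{L_2+1}<\frac12$, we get
\begin{equation}
R^{(j)}\le-\log(\lambda D)+\tfrac12\log e.\label{eq:rate}
\end{equation}

\emph{Distortion.} By Lemma~\ref{lem:digits}, $\sum_{l\in\Z}2^ld_l=D$. In
\eqref{eq:D}, use this on $W$, use $p_l<\frac12$ below $W$, and use
\eqref{eq:tails} above $W$. Since $e^x-1\ge x^2$ for $x\ge0$,
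\begin{equation}
D^{(j)}\le D+2^{-L_1-1}+\frac{2^{L_2+1}}{e^{\lambda2^{L_2+1}}-1}\le D+\tau.
\label{eq:dist}
\end{equation}
Thus $R(D^{(j)})\ge-\log(\lambda(D+\tau))$, and subtracting this from
\eqref{eq:rate} proves \eqref{eq:main}. Finally, the hypothesis of (a) gives
$\tau/D<\lambda/2+1/(2\lambda)$, and that of (b) gives $\tau/D\le1$.

\section{Proof of Proposition~\ref{prop:scale}}
\label{app:scale}

Let $\lambda\ge1$ and put $\delta=2^{-L_1}$. The hypothesis on $L_2$ gives
$\tau\le(\delta+D)/2$. If $\delta\le D$, then \eqref{eq:main} bounds the gap by
$1.73$. If $\delta>D$, then \eqref{eq:dist} gives $D^{(j)}\le2\delta$. With
$x=\lambda\delta$, it follows that $R(D^{(j)})\ge-\log\min\{1,2x\}$. Since
$R_l,\bar R_l\le H(p_l)$ and $e^x-1\ge x$, we also have
\[
R^{(j)}\le G(x)\le\log e+\log(1+1/x).
\]
The first claim follows from $(1+1/x)\min\{1,2x\}\le3$.

In the second claim $\lambda2^{L_2+1}=4$. By \eqref{eq:tails}, the levels above
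$W$ alone give $\lambda D^{(1)}\ge4/(e^4-1)>1/16$, so $R(D^{(1)})<4$. The
function $f$ of Appendix~\ref{app:main} is increasing, so
$R_l\ge H(p_l)-H(d_l)$. By \eqref{eq:sum} and \eqref{eq:tails},
\[
\lim_{L_1\to\infty}R^{(1)}\ge k-\sum_{l>L_2}H(p_l)=k-G(4)>k-1.
\]
The gap therefore exceeds $k-5$ for all large $L_1$.

\section{Proof of Theorem~\ref{thm:laplace}}
\label{app:laplace}

We follow \cite[Appendix~G]{SKV} for the first pair, with \eqref{eq:sum} in
place of the index shift. That identity gives $\tilde R^{(1)}\le1+R(D)$, and
the triangle inequality gives $\tilde D^{(1)}\le\sum_{l\in W}2^ld_l\le D$.
Since $R(\cdot)$ is nonincreasing, any pair with rate at most $1+R(D)$ and
distortion at most $D$ has gap at most $1$. This covers the first pair. It also
covers the second whenever $\tilde D^{(2)}\le D$, because
$\tilde R^{(2)}\le\tilde R^{(1)}$. As $\alpha$ runs from $0$ to $1$,
$\tilde D^{(2)}$ moves continuously from $\tilde D^{(1)}\le D$ to
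$1/\lambda\ge D$, so it takes the value $D$.

\end{document}
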